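# In the RED: Pricing Subtasks and Risk-Awareness in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Average-Reward Reinforcement Learning, CVaR, State Augmentation, Lower Bounds

**Contributions**

1. For every Lipschitz objective of the limiting reward distribution on a finite reward set, we determine how many temporal-difference (TD) equations are needed to certify a near-optimal policy, up to logarithmic factors in size and accuracy.
   **Context:** Earlier impossibility results concern particular recursions (e.g. Marthe et al., 2023). Ours allows arbitrary equations and arbitrary auxiliary variables.

2. We show that a grid over the value-at-risk is an optimal way to optimize long-run CVaR, up to logarithmic factors, and that exact optimization takes about two equations per deterministic policy.
   **Context:** Rojas and Lee (2025) proposed replacing the grid with one learned scalar. Wang et al. (2026) prove local convergence for a related method. Our bounds apply to every method whose equilibria are all near-optimal.

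## Abstract

Risk-aware control of a Markov decision process (MDP) usually relies on an augmented state-space or a bi-level search. Reward-extended differential (RED) learning aims to avoid both by learning a few scalar *subtasks* alongside one value function. We determine what any approach of this kind can achieve, by counting the expected one-step updates needed to certify an $\varepsilon$-optimal policy. For every Lipschitz objective on a finite reward set, this count is, up to logarithmic factors in size and accuracy, the size of one value table times a geometric covering number of the objective. Ordinary Bellman equations for transformed rewards therefore cannot be substantially improved upon. With $S$ states, $A$ actions and $S\ge\mathrm{poly}(1/\varepsilon)$, the count is $\tilde\Theta(SA/\varepsilon)$ for the long-run conditional value-at-risk (CVaR), and $\tilde\Theta(SA/\varepsilon^k)$ for a mixture of $k$ CVaRs. Each of these subtasks thus costs as much as a state variable. For exact CVaR optimization, the count lies between $2A^S-2$ and $2A^S+S^2A$.

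## 1 Introduction

In a risk-neutral average-reward MDP, one equation per state-action pair characterizes optimality, and Q-learning solves these equations with one table. For CVaR, the standard globally optimal method solves a separate MDP for each candidate value-at-risk (VaR). Solving these MDPs side by side augments the state-space. Solving them in turn is a bi-level search.

Rojas and Lee (2025) proposed a third option. Their RED algorithms treat VaR as a subtask, which is a scalar learned from the TD error while a single value function is trained. They also suggested that state variables in other problems might be converted into subtasks. This raises a basic question: *for a given objective, how small can a correct system of TD equations be?*

We answer this question with no restriction on the form of the equations. The lower bounds count both the parameters of a learner with near-optimal equilibria and the exact backups of a deterministic planner. They therefore cover augmentation, bi-level search and every combination of the two. The table gives the answer for several objectives when $S$ is large.

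| Objective | Equations per state-action pair |
|---|---|
| Lipschitz, finite reward set | the scalarization number (Theorem 5.2) |
| Mean–variance | $\tilde\Theta(\varepsilon^{-1/2})$ |
| CVaR | $\tilde\Theta(\varepsilon^{-1})$ |
| Mixture of $k$ CVaRs | $\tilde\Theta(\varepsilon^{-k})$ |
| Gini risk measure | $\exp(\Theta(\varepsilon^{-1/2}))$ |

Section 2 reviews related work, and Section 3 fixes notation. Section 4 explains the obstacle faced by subtasks. Section 5 states the general results, and Section 6 applies them to CVaR and other risk measures. Section 7 discusses limitations. The proofs are in Appendices A–C.

## 2 Related Work

**Average-Reward Learning and Risk:** Abounadi et al. (2001) and Wan et al. (2021) gave convergent risk-neutral algorithms. For long-run CVaR, Xia et al. (2023) derived the bi-level formulation and a Bellman equation that characterizes local optima. Wang et al. (2026) proved local convergence of a single-trajectory learning method. Steady-state mean–variance control goes back at least to Filar et al. (1989), and state augmentation for the CVaR of the return is due to Bäuerle and Ott (2011). Our upper bounds use linear scalarization, a standard tool (Roijers et al., 2013; Zahavy et al., 2021). The new results are the matching lower bounds.

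**Limits of Dynamic Programming:** Rowland et al. (2019) studied which statistics are closed under Bellman updates. Marthe et al. (2023) characterized the continuous objectives that greedy distributional dynamic programming can optimize. Hau et al. (2023) and Benyamine et al. (2026) showed that other natural recursions fail for risk measures. Each of these results fixes the form of the recursion. To our knowledge, no earlier work bounds the size of an arbitrary one.

**Proof Techniques:** Perturbing an instance within the kernel of an algorithm's measurements is standard in information-based complexity (Traub et al., 1988) and in elicitation (Frongillo and Kash, 2021). Lemma A.2 is a direct-sum rigidity statement in $L_1$. It is related to the rigidity of independent random variables (Malykhin, 2022), and it ends with a trace argument like those of Kashin and Razborov (1998) and Alon (2009). Appendix B uses the greedy covering argument of Lovász (1975). The folding in Appendix C.2 is in the spirit of exponential examples for parametric programming (Murty, 1980).

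## 3 Preliminaries

### 3.1 Average-Reward Reinforcement Learning

An MDP $M$ has $S$ states, $A\ge2$ actions, a reward set $\mathcal R\subseteq[0,1]$, and a joint law for the reward $R$ and next state $S'$ at each pair $(s,a)$. Policies are stationary and may randomize. We call $M$ *regular* if it is communicating and every policy induces an aperiodic unichain Markov chain. Each policy $\pi$ then has a limiting reward law $\mu_\pi$ in the set $\mathcal P(\mathcal R)$ of laws on $\mathcal R$. We write $\langle u,\mu\rangle=\int u\,d\mu$.

We use two standard facts about regular MDPs (Puterman, 1994, Chapter 8).

**(F1)** For every bounded measurable $u:\mathcal R\to\mathbb R$, the equations
$$\mathbb E\big[u(R)-g+\max_{a'}q(S',a')-q(s,a)\mid s,a\big]=0\qquad\forall s,a \tag{1}$$
have a solution $(g,q)$. For any solution, $g=\max_\pi\langle u,\mu_\pi\rangle$, and every policy that is greedy for $q$ attains this maximum.

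**(F2)** The set $\{\mu_\pi\}$ is the convex hull of the laws of the deterministic policies.

An *objective* is a function $\rho:\mathcal P(\mathcal R)\to\mathbb R$. A policy $\pi$ is *$\varepsilon$-optimal* if $\rho(\mu_\pi)\ge\sup_{\pi'}\rho(\mu_{\pi'})-\varepsilon$. Distances and Lipschitz constants refer to $\|\mu-\mu'\|_1$, the total mass of $|\mu-\mu'|$.

The symbol $\log$ has base 2, and $\Lambda=\log(1/\varepsilon)$. The positive constants $c,C$ may change from line to line. They are absolute, except in Section 6 and Appendix C, where they may depend on the objective.

### 3.2 Conditional Value-at-Risk (CVaR)

For $\tau\in(0,1)$, $\mathrm{CVaR}_\tau(\mu)$ is the average of the quantile function of $\mu$ over $(0,\tau)$. By Rockafellar and Uryasev (2000),
$$\mathrm{CVaR}_\tau(\mu)=\max_{y\in[0,1]}\mathbb E_\mu\Big[y-\tfrac1\tau(y-R)^+\Big], \tag{2}$$
and the maximum is attained at any $\tau$-quantile. In a regular MDP, the long-run CVaR of $\pi$ equals $\mathrm{CVaR}_\tau(\mu_\pi)$.

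## 4 The Obstacle to a Subtask-Driven Approach

RED CVaR Q-learning keeps a table $Q$ and estimates of VaR and CVaR. It uses the integrand of (2), evaluated at the VaR estimate, as an extended reward. Theorem C.1.1 of Rojas and Lee (2025) asserts almost sure convergence to the optimum.

That statement is false as written. Take one state and two actions, with rewards uniform on $[0.5,0.6]$ and on $[0.9,1]$, and start every estimate at zero. The extended reward, the TD error and the VaR increment are then all zero, so nothing ever moves.

One might hope that a better update would remove such equilibria. The deeper obstacle is that an equilibrium records only a few expectations. If the MDP changes while these expectations stay fixed, the equilibrium survives. Meanwhile, a policy with a very different VaR may have become much better. To exclude this, the equations must monitor every such opportunity at a constant fraction of the state-action pairs. We now make this precise.

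## 5 TD Systems and Their Size

**Definition 5.1 (TD system).** Fix the states, actions and reward set. A *TD system of size $d$* consists of an arbitrary set $\Theta$ and, for each $\theta\in\Theta$, a policy $\pi_\theta$ and a bounded measurable function $F_\theta(s,a,r,s')\in\mathbb R^d$. We say that $\theta$ *solves* $M$ if
$$H_\theta(M)\doteq\sum_{s,a}\mathbb E_M\big[F_\theta(s,a,R,S')\mid s,a\big]=0.$$
The system is *$\varepsilon$-valid* for $\rho$ if every regular MDP has a solution, and every solution has an $\varepsilon$-optimal policy $\pi_\theta$. The least size of such a system is denoted by $d_\rho(S,A,\varepsilon)$.

We assume no continuity or computability in $\theta$. Inequalities and projections are covered, since the value of the left-hand side can be appended to $\theta$ and subtracted.

**Remark 5.1 (Learning).** Consider a stochastic approximation algorithm with $d$ real parameters, each updated from the latest transition. Suppose that, in every regular MDP and from every initial point, its mean ODE converges to an equilibrium whose policy is $\varepsilon$-optimal. Every equilibrium is itself a trajectory, so the mean update is an $\varepsilon$-valid system. Using several timescales does not change the equilibria. If the mean update is weighted by a stationary state distribution, we append that distribution to $\theta$, at a cost of $S$ balance equations. A globally correct RED algorithm with $k$ subtasks would thus give a system of size $O(SA+k)$.

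**Remark 5.2 (Planning).** Consider a deterministic planner that adaptively requests at most $d$ exact scalar expectations of the above form, and then returns an $\varepsilon$-optimal policy. Let $\theta$ be its transcript, and let the equations state that the recorded answers are correct. This is an $\varepsilon$-valid system of size $d$. One sweep of one value table takes $SA$ requests, so
$$(\text{number of tables})\times(\text{number of sweeps})\ \ge\ d_\rho(S,A,\varepsilon)/(SA).$$

### 5.1 The Mixing Bound

Our main tool says that an objective is expensive if it has many good laws whose well-spread mixtures are all worse.

**Theorem 5.1.** *Let $\rho$ be 1-Lipschitz, $\varepsilon\in(0,1/4]$ and $\beta\in(0,1/2]$. Let $\nu_0,\dots,\nu_J\in\mathcal P(\mathcal R)$, with $J\ge2$, and let $1\le t\le J$. For a probability vector $w\in\mathbb R^J$, put*
$$\varphi(w)=\rho\Big(\beta\nu_0+(1-\beta)\sum_{y=1}^Jw_y\nu_y\Big).$$
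*Suppose that $\varphi(e_y)\ge\varphi(w)+4\varepsilon$ for every unit vector $e_y$ and every $w$ with $\|w\|_\infty\le t/J$. Then, for all $S\ge(J\Lambda)^C$,*
$$\frac{d_\rho(S,A,\varepsilon)}{SA}+1\ \ge\ \frac{c\,t}{\Lambda^2\log J}.$$
*The proof uses only MDPs that regenerate every $O(\Lambda\log S/\beta)$ steps in expectation, under every policy.*

### 5.2 Scalarization Is Optimal for Every Objective

Let $\mathcal R$ be finite. For a nonempty compact convex set $\mathcal C\subseteq\mathcal P(\mathcal R)$, write $h_{\mathcal C}(u)=\max_{\mu\in\mathcal C}\langle u,\mu\rangle$.

**Definition 5.2 (Scalarization number).** $N_\rho(\varepsilon)$ is the least $N$ with the following property. For every such $\mathcal C$, there are $u_1,\dots,u_N\in\mathbb R^{\mathcal R}$ such that every $\mu\in\mathcal P(\mathcal R)$ satisfies
$$\langle u_i,\mu\rangle\le h_{\mathcal C}(u_i)\ \ \forall i\quad\Longrightarrow\quad\rho(\mu)\le\max_{\mathcal C}\rho+\varepsilon .$$

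In words, $N$ halfspaces can enclose any convex set while raising its best value by at most $\varepsilon$. The definition does not involve MDPs.

**Theorem 5.2.** *Let $|\mathcal R|=m$, let $\rho$ be any 1-Lipschitz objective, and let $\varepsilon\in(0,1/4]$. For all $A\ge2$ and $S\ge\varepsilon^{-Cm}$,*
$$\frac{N_\rho(17\varepsilon\Lambda)}{C\,m^2\Lambda^5}-1\ \le\ \frac{d_\rho(S,A,\varepsilon)}{SA}\ \le\ N_\rho(\varepsilon)+1 .$$
*The upper bound is attained by $N_\rho(\varepsilon)$ copies of the risk-neutral Bellman equation (1), together with $S+m$ equations that evaluate the returned policy.*

Thus any valid system, however it couples its subtasks and value functions, can be replaced by ordinary Bellman equations at polylogarithmic cost. The objective need not be convex, concave or of subtask form.

**Remark 5.3.** If $\rho$ is quasi-concave, the set $\{\rho\ge\max_{\mathcal C}\rho+\varepsilon\}$ is compact, convex and disjoint from $\mathcal C$. One hyperplane separates the two sets, so $N_\rho(\varepsilon)\le1$ and $2SA$ equations suffice. This case includes the mean and the expectiles.

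## 6 Case Study: CVaR and Other Risk Measures

In this section, $\mathcal R=[0,1]$.

**Theorem 6.1.** *Let $\rho=\sum_{i=1}^k\lambda_i\mathrm{CVaR}_{\tau_i}$, where $\lambda_i>0$ and $0<\tau_1<\dots<\tau_k<1$. For small $\varepsilon$ and all $S\ge\varepsilon^{-C}$,*
$$\frac{c\,SA}{\varepsilon^k\Lambda^3}\ \le\ d_\rho(S,A,\varepsilon)\ \le\ \frac{C\,SA}{\varepsilon^k}.$$
*The upper bound is attained by a uniform grid over the $k$ values-at-risk. The lower bound holds even if validity is required only for MDPs whose reward laws have positive densities and which regenerate every $O(\Lambda\log S)$ steps in expectation.*

For $k=1$, a learner as in Remark 5.1 needs $\tilde\Omega(1/\varepsilon)$ tables' worth of parameters. For a planner, the number of tables times the number of sweeps is $\tilde\Omega(1/\varepsilon)$. Exact optimality costs much more.

**Theorem 6.2.** *For $\rho=\mathrm{CVaR}_\tau$ and all $S\ge1$, $A\ge2$,*
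$$2A^S-2\ \le\ d_\rho(S,A,0)\ \le\ 2A^S+S^2A .$$

The upper bound learns the transition matrix, along with a separate VaR and CVaR for every deterministic policy. This enumeration is optimal, including its leading constant.

**Theorem 6.3.** *Let $\varepsilon$ be small.*

*(i) For $\rho=\mathbb E[R]-\lambda\operatorname{Var}(R)$, with $\lambda>0$ and $S\ge\varepsilon^{-C}$, we have $d_\rho=\tilde\Theta(SA/\sqrt\varepsilon)$.*

*(ii) For the Gini risk measure $\rho=\mathbb E[\min(R,R')]$, where $R'$ is an independent copy of $R$, and for $S\ge\exp(C/\sqrt\varepsilon)$, we have $d_\rho=SA\exp(\Theta(1/\sqrt\varepsilon))$.*

## 7 Discussion, Limitations, and Future Work

The cost of an objective is set by its geometry. It is not set by the number of scalars used to write the objective down. An expectile, a mean–variance criterion and CVaR each involve one subtask, yet they take about $1$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1}$ tables. In particular, no change to the RED updates can leave only CVaR-optimal equilibria while keeping polynomially many parameters.

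The lower bounds concern one-step expected updates and deterministic guarantees. They are not memory or sample bounds for arbitrary streaming algorithms. They do not apply to a learner that never settles, that relies on noise to leave bad equilibria, or that may fail with small probability over randomly chosen measurements. Multi-step updates are also outside the model.

The approximate bounds require $S$ to be large, and Theorem 6.2 shows that some such condition is necessary. The hard instance for Theorem 6.2 uses exponentially many reward values. The general upper bound in Theorem 5.2 is a system of equations, and we do not give a convergent algorithm for it. The upper bounds in Theorems 6.1 and 6.3 are independent risk-neutral problems, to which Differential Q-learning (Wan et al., 2021) applies.

It remains open to remove the logarithmic factors and to find the analogue of Theorem 5.2 for randomized measurements.

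## Appendix A: Proof of the Mixing Bound

We construct an MDP in which the agent repeatedly chooses a reward law from random menus. With uniformly random menus, it can obtain only well-spread mixtures. We then show that a small TD system cannot detect a change that makes one law almost always available.

### A.1 Menus

Fix $J\ge2$ and $1\le n\le J$, and identify $[J]=\{1,\dots,J\}$ with $\mathbb Z_J$. A *menu* is a tuple $x\in[J]^n$. Let $\hat x(y)$ be the fraction of its entries that equal $y$. Define
$$\psi(v)=\max_{|u|\le1}\,(uv-u^2/2),\qquad \kappa=\frac{C_0\log J}{n},$$
where $C_0$ is a large absolute constant. The function $\psi$ is even and nonnegative, and $\kappa\ge1/J$.

**Lemma A.1.** *There is a multiset $X$ of at most $J^C$ menus with the following properties, where $\mathbb E_x$ denotes the average over $X$.*

*(i) $\mathbb E_x\hat x(y)=1/J$ for every $y$.*

*(ii) For every $f:X\to[0,4J]$ with $\mathbb E_xf\le1$,*
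$$\frac1J\sum_y\psi\Big(\mathbb E_x\big[f(x)(J\hat x(y)-1)\big]\Big)\le\kappa\,\mathbb E_xf .$$

*Proof.* For $u\in[-1,1]^J$, put
$$\sigma_u^2=\frac1J\sum_yu_y^2,\qquad Z_u(x)=\frac1n\sum_{i=1}^nu_{x_i}-\frac1J\sum_yu_y,\qquad W_u=\Big(Z_u-\frac{\sigma_u^2}4-\kappa\Big)^+ .$$
The left side of (ii) equals $\max_u(\mathbb E_x[fZ_u]-\sigma_u^2/2)$. Moreover,
$$\mathbb E_x[fZ_u]\le\kappa\,\mathbb E_xf+\sigma_u^2/4+4J\,\mathbb E_xW_u .$$
So (ii) holds if $\mathbb E_xW_u\le\sigma_u^2/(16J)$ for every $u$.

If $\sigma_u^2\le\kappa^2/(4J)$, then $\|u\|_\infty\le\kappa/2$, and hence $W_u=0$. Otherwise, $\sigma_u^2>1/(4J^3)$. It therefore suffices to arrange that $\mathbb E_xW_u\le\eta\doteq1/(64J^4)$ for every $u$.

Let $x$ be uniform on $[J]^n$. Then $nZ_u$ is a sum of $n$ independent centered terms, each bounded by 2 and with variance at most $\sigma_u^2$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$\mathbb E\exp\big(n(Z_u-\sigma_u^2/4)/4\big)\le1 .$$
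Using $v^+\le4e^{nv/4}$, we get $\mathbb EW_u\le4e^{-n\kappa/4}\le\eta/3$ when $C_0$ is large.

The function $W_u$ takes values in $[0,2]$ and is 3-Lipschitz in $u$ for the sup norm. Apply Hoeffding's inequality and a union bound over a net of mesh $\eta/9$, which has at most $(C/\eta)^J$ points. With positive probability, $O(J\eta^{-2}\log(1/\eta))$ independent menus have average $W_u$ at most $\eta$ for all $u$ simultaneously.

Finally, replace each menu by its $J$ translates $(x_1+j,\dots,x_n+j)$. This gives (i). It preserves the bound on $W_u$, because translating the menus only permutes the coordinates of $u$. ∎

### A.2 Hiding a Coordinated Change

Let $B,L\ge1$ be integers. Consider arrays $p=(p_{b,l})_{b\in[B],\,l\in[L]}$ of probability vectors on $X$. Let $p^\circ$ be the array in which every vector is uniform.

**Lemma A.2.** *Let $\mathcal L$ be an affine map from arrays to $\mathbb R^D$, with $D+BL<B/(256\kappa)$. Then there are an array $p$ with $\mathcal L(p)=\mathcal L(p^\circ)$, an index $b$ and a label $y$ such that*
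$$\frac1L\sum_lp_{b,l}\{x:y\in x\}\ge\frac12 .$$

*Proof.* For a function $h$ on $[B]\times[L]\times X$, let $\mathbb E_bh$ be its average over $(l,x)$ at fixed $b$. Let $\Phi$ be the span of the $D$ coefficient vectors of $\mathcal L$ and the $BL$ indicators of the sets $\{(b,l)\}\times X$. The arrays with $\mathcal L(p)=\mathcal L(p^\circ)$ correspond to the densities $g=|X|p\ge0$ for which $g-1$ is orthogonal to $\Phi$.

Suppose that the conclusion fails. By linear programming duality, for each index $i=(b,y)$ there is an $h_i\in\Phi$ with
$$h_i(b',l,x)\ge\mathbf 1\{b'=b,\ y\in x\},\qquad\sum_{b'}\mathbb E_{b'}h_i<\tfrac12 . \tag{3}$$
We will show that these $BJ$ functions span too large a space.

**Truncation.** Let $\zeta$ be the indicator of the points at which $\max_ih_i\le4J$. By (3) and Markov's inequality,
$$\sum_{b}\mathbb E_{b}(1-\zeta)\le \frac{BJ}{2\cdot4J}=\frac B8 . \tag{4}$$
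Define the $BJ\times BJ$ matrix
$$G_{i,(b',y')}=\mathbb E_{b'}\big[\zeta h_i\cdot(J\hat x(y')-1)\big].$$
Each row is the image of $h_i$ under one fixed linear map, so $\operatorname{rank}G\le D+BL$.

**The rows are small.** For each $b'$, apply Lemma A.1(ii) to the average of $\zeta h_i(b',l,\cdot)$ over $l$. Summing over $b'$ and using (3) gives
$$\sum_j\psi(G_{ij})\le J\kappa/2\qquad\forall i. \tag{5}$$

**Half of the diagonal is large.** For $i=(b,y)$, we have $h_i(b,l,x)\ge1$ whenever $\hat x(y)>0$. By Lemma A.1(i) and (3),
$$G_{ii}\ge\tfrac12-\gamma_i,\qquad\text{where}\quad \gamma_i=\mathbb E_b[(1-\zeta)J\hat x(y)]\ge0 .$$
Since $\sum_y\hat x(y)=1$, (4) shows that the average of $\gamma_i$ is at most $1/8$. So at least $BJ/2$ indices satisfy $G_{ii}\ge1/4$. Call these indices good.

**The rank is large.** Let $I$ be any set of good indices. Let $\Pi$ be the orthogonal projector onto the kernel of the principal submatrix $G_I$. Since $|\Pi_{ij}|\le1$, the definition of $\psi$ with $u=\pm\Pi_{ij}/4$ gives
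$$|G_{ij}\Pi_{ij}|\le4\psi(G_{ij})+\Pi_{ij}^2/8 .$$
Because $\sum_{i,j}\Pi_{ij}^2=\operatorname{tr}\Pi$, it follows that
$$0=\operatorname{tr}(G_I\Pi)\ge\tfrac14\operatorname{tr}\Pi-\tfrac18\operatorname{tr}\Pi-4\sum_{i\ne j\in I}\psi(G_{ij}).$$
Hence
$$\operatorname{rank}G\ge|I|-\operatorname{tr}\Pi\ge|I|-32\sum_{i\ne j\in I}\psi(G_{ij}).$$

Now include each good index in $I$ independently with probability $q=1/(64\kappa J)\le1$. Taking expectations and using (5),
$$\operatorname{rank}G\ge\frac{BJ}2\,q\,(1-16qJ\kappa)=\frac{3B}{512\kappa}>D+BL .$$
This is a contradiction. ∎

### A.3 Proof of Theorem 5.1

Set $L=\lceil4\ln(1/\varepsilon)\rceil$, so that $(3/4)^L\le\varepsilon$, and set $n=\lfloor t/L\rfloor$. If $n=0$, the theorem is trivial for small $c$. Otherwise, $t/(2L)\le n\le J$, and we take $X$ from Lemma A.1. Put
$$j_1=\Big\lfloor\log\frac S{8L}\Big\rfloor,\quad j_2=\lceil\log(n+1)\rceil,\quad B=2^{j_1}A,\quad T_0=j_1+1+j_2,\quad T=LT_0 .$$

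**The MDP $M_p$.** There are $L$ stages. In each binary tree below, the first action moves left and all other actions move right. Stage $l$ proceeds as follows.

1. The agent descends a binary tree of depth $j_1$ and takes an action at the leaf. The leaf and the action together form an index $b\in[B]$.
2. The next state is the root of a tree reserved for the pair $(l,x)$, where $x\sim p_{b,l}$.
3. In that tree, $j_2$ binary decisions select an exit. For each $i\le n$, one exit *accepts* $x_i$. If $l<L$, the other exits lead to the root of stage $l+1$. If $l=L$, they accept $x_1$.

Accepting $y$ in stage $l$ leads to a *holding state* for $y$, along a deterministic path of $(L-l)T_0$ further steps. Thus a holding state is entered exactly $T$ steps after the start of stage 1. At each step, the agent leaves it with probability $\beta/((1-\beta)T)<1$ and returns to the root of stage 1.

The holding state for $y$ pays rewards with law $\nu_y$. Every other state pays rewards with law $\nu_0$. Rewards are independent of transitions.

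The trees in step 1 use at most $S/4$ states in total. The rest of the construction uses at most $2LJ|X|+J(T+1)$ states, which is at most $S/2$ when $S\ge(J\Lambda)^C$. We reach exactly $S$ states by adding copies of the root of stage 1. On leaving a holding state, the agent moves to a uniformly random copy.

Suppose that every $p_{b,l}$ has full support. Then $M_p$ is communicating. Under any policy, every state leads to every copy of the root, and the recurrent class contains a holding state with a self-loop. So $M_p$ is regular. A cycle has expected length $T/\beta$, and the value of a policy is $\varphi(w)$, where $w_y$ is the probability that a cycle accepts $y$.

**The base instance.** By Lemma A.1(i), a uniform menu contains a given $y$ with probability at most $n/J$. In $M_{p^\circ}$, every policy therefore has $\|w\|_\infty\le Ln/J\le t/J$.

Take an $\varepsilon$-valid system of size $d$, and let $\theta$ solve $M_{p^\circ}$. Let $w^\circ$ be the acceptance vector of $\pi_\theta$ in this MDP, and let $\omega$ be its stationary state distribution.

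**The perturbed instance.** Writing $P_p$ for the transition matrix of $M_p$, define
$$\mathcal L(p)=\Big(H_\theta(M_p),\ \Big(\sum_{s,a}\omega(s)\pi_\theta(a\mid s)P_p(s'\mid s,a)\Big)_{s'}\Big)\in\mathbb R^{d+S}.$$
This map is affine in $p$. Suppose that $d+S+BL<B/(256\kappa)$. Take $p,b,y$ from Lemma A.2, and replace $p$ by $(p+p^\circ)/2$. Then $M_p$ is regular, $\mathcal L(p)=\mathcal L(p^\circ)$, and
$$\frac1L\sum_lp_{b,l}\{x:y\in x\}\ge\frac14 .$$

It follows that $\theta$ solves $M_p$, and that $\omega$ is still the stationary distribution of $\pi_\theta$. Rewards depend only on the state, so $\pi_\theta$ still has value $\varphi(w^\circ)$.

Now consider the policy that selects $b$ at each stage, accepts $y$ whenever it is offered, and otherwise moves on if it can. By the arithmetic–geometric mean inequality, it misses $y$ with probability at most $(3/4)^L\le\varepsilon$. Its value is therefore at least
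$$\varphi(e_y)-2\varepsilon\ge\varphi(w^\circ)+2\varepsilon .$$
This contradicts $\varepsilon$-validity.

Hence $d+S+BL\ge B/(256\kappa)$. Since $SA/(16L)\le B\le SA/(8L)$ and $S\le SA/2$, we obtain
$$d+SA\ge\frac{c\,SA\,n}{L\log J}\ge\frac{c\,SA\,t}{\Lambda^2\log J}.\qquad∎$$

## Appendix B: Proof of Theorem 5.2

### B.1 Upper Bound

Let $N=N_\rho(\varepsilon)$. A parameter $\theta$ consists of triples $(u_i,g_i,q_i)_{i\le N}$, a policy $\pi$, a state distribution $\omega$ and a law $\mu$. We admit only those parameters for which every law $\mu'$ with $\langle u_i,\mu'\rangle\le g_i$ for all $i$ satisfies $\rho(\mu')\le\rho(\mu)+\varepsilon$. This restriction does not involve the MDP. We set $\pi_\theta=\pi$ and impose:

- the equations (1) for each triple $(u_i,g_i,q_i)$;
- $S$ equations stating that $\omega$ is stationary for $\pi$;
- $m$ equations stating that $\mu$ is the reward law under $\omega$ and $\pi$.

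There are $NSA+S+m\le(N+1)SA$ equations.

At any solution, $\mu=\mu_\pi$. By (F1), every policy $\pi'$ satisfies $\langle u_i,\mu_{\pi'}\rangle\le g_i$ for all $i$. So $\pi$ is $\varepsilon$-optimal.

To obtain a solution, apply Definition 5.2 to $\mathcal C=\{\mu_{\pi'}\}$, which is compact and convex by (F2). Solve (1) for the resulting $u_i$, which gives $g_i=h_{\mathcal C}(u_i)$. Then let $\pi$ be an optimal policy.

### B.2 Lower Bound

Put $K=d_\rho(S,A,\varepsilon)/(SA)+1$ and $J_0=(5/\varepsilon)^m$. By the usual volume bound, every subset of $\mathcal P(\mathcal R)$ contains an $\varepsilon/2$-net of itself with at most $J_0$ points. Let $t=C_1Km\Lambda^3$, with $C_1$ large enough that the conclusion of Theorem 5.1 is false for every $2\le J\le J_0$. The condition $S\ge\varepsilon^{-Cm}$ ensures that the size requirement of that theorem holds.

Fix a compact convex set $\mathcal C$. We use the duality formula
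$$\operatorname{dist}(\mu,\mathcal C)=\max_{\|u\|_\infty\le1}\big(\langle u,\mu\rangle-h_{\mathcal C}(u)\big).$$
Let $r_i=2^i\varepsilon$ and $v_i=\max_{\mathcal C}\rho+\varepsilon+8i\varepsilon$. We construct polytopes $\mathcal P(\mathcal R)=P_0\supseteq P_1\supseteq\cdots$ such that
$$\mu\in P_i,\quad\operatorname{dist}(\mu,\mathcal C)\le r_i\quad\Longrightarrow\quad\rho(\mu)\le v_i . \tag{6}$$
Each step adds at most $4t\ln J_0+1$ constraints of the form $\langle u,\mu\rangle\le h_{\mathcal C}(u)$. For $i=0$, (6) follows from the Lipschitz property.

Given $P_i$, call $\nu$ *bad* if
$$\nu\in P_i,\qquad\operatorname{dist}(\nu,\mathcal C)\le2r_i,\qquad\rho(\nu)>v_i+8\varepsilon .$$
Let $\mathcal N$ be an $\varepsilon/2$-net of the bad set, consisting of at most $J_0$ bad points. Say that a function $u$ with $\|u\|_\infty\le1$ *cuts* $\nu$ if $\langle u,\nu\rangle>h_{\mathcal C}(u)+r_i/2$.

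**Claim.** *For every nonempty subset $\{\nu_1,\dots,\nu_J\}$ of $\mathcal N$, some $u$ cuts at least $J/(4t)$ of its points.*

By (6), each bad point is at distance more than $r_i$ from $\mathcal C$, so some $u$ cuts it. This proves the claim when $J\le4t$.

Suppose that $J>4t$ and that the claim fails. Let $\mu=\sum_yw_y\nu_y$, with $\|w\|_\infty\le t/J$. For any $u$, the points that it cuts have total weight at most $1/4$. Hence
$$\langle u,\mu\rangle-h_{\mathcal C}(u)\le\frac{r_i}2+\frac14\cdot2r_i=r_i .$$
So $\operatorname{dist}(\mu,\mathcal C)\le r_i$. Also $\mu\in P_i$ by convexity, and (6) gives $\rho(\mu)\le v_i$.

Take $\beta=\varepsilon$ and any $\nu_0$. Mixing in $\nu_0$ changes each value by at most $2\varepsilon$. Thus $\varphi(e_y)\ge v_i+6\varepsilon$ and $\varphi(w)\le v_i+2\varepsilon$. Theorem 5.1 applies, contradicting the choice of $t$. This proves the claim.

Apply the claim repeatedly to the points of $\mathcal N$ that are not yet cut. After at most $4t\ln J_0+1$ rounds, every point of $\mathcal N$ is cut. Add the corresponding constraints to obtain $P_{i+1}$. Every bad point lies within $\varepsilon/2\le r_i/2$ of $\mathcal N$, so it violates one of the new constraints. This proves (6) for $i+1$.

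At $i=\lceil\Lambda\rceil+1$, we have $r_i\ge2$, so the distance condition in (6) always holds. Since $\Lambda\ge2$, we also have $v_i\le\max_{\mathcal C}\rho+17\varepsilon\Lambda$. The number of constraints used is at most
$$(\Lambda+2)(4t\ln J_0+1)\le CKm^2\Lambda^5 .$$
As $\mathcal C$ was arbitrary, $N_\rho(17\varepsilon\Lambda)\le CKm^2\Lambda^5$. ∎

## Appendix C: Proofs for the Case Study

Each objective in Section 6 has the form $\rho(\mu)=\max_z\mathbb E_\mu f(R,z)$ with $f$ bounded. It is therefore Lipschitz, and Theorem 5.1 applies after rescaling $\rho$ and $\varepsilon$ by a constant.

Suppose that a finite set $Z$ satisfies $\max_{z\in Z}\mathbb E_\mu f(R,z)\ge\rho(\mu)-\varepsilon$ for every $\mu$. Impose (1) with $u=f(\cdot,z)$ for each $z\in Z$. Return a greedy policy for a value of $z$ whose gain $g_z$ is largest. By (F1), this policy has value at least $\max_zg_z\ge\sup_\pi\rho(\mu_\pi)-\varepsilon$. Hence
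$$d_\rho(S,A,\varepsilon)\le|Z|\,SA . \tag{7}$$

### C.1 Proof of Theorem 6.1

Here $f(r,z)=\sum_i\lambda_i\big(z_i-(z_i-r)^+/\tau_i\big)$ for $z\in[0,1]^k$. This function is Lipschitz in $z$, so (7) gives the upper bound.

For the lower bound, choose $\gamma>0$ so that the intervals $[\tau_i-\gamma,\tau_i+\gamma]$ are disjoint and lie in $(0,1-\gamma)$. Put $o_i=1/2+i/(2k)$ for $0\le i\le k$. For $z$ in the box $\prod_{i=1}^k[o_{i-1},o_{i-1}+\Delta]$, with $\Delta\le1/(2k)$, let $\mu_z$ have the following quantile function:

- it equals some $b\in[0,1/2]$ below level $\tau_1-\gamma$;
- it equals $z_i$ on $(\tau_i-\gamma,\tau_i+\gamma)$;
- it equals $o_i$ from $\tau_i+\gamma$ up to the next such interval, or up to 1 when $i=k$.

The value $\rho(\mu_z)$ is affine in $(b,z)$, with a positive coefficient on $b$. For a small constant $\Delta$, we can therefore choose $b=b(z)\in[0,1/2]$ so that $\rho(\mu_z)$ equals a constant $v$ on the whole box.

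The distribution function of $\mu_z$ is at most $\tau_i-\gamma$ to the left of $z_i$, and at least $\tau_i+\gamma$ from $z_i$ onwards. So the function maximized in (2), at level $\tau_i$, has slope at least $\gamma$ to the left of $z_i$ and at most $-\gamma$ to its right. With $c_1=\gamma\min_i\lambda_i$, this gives
$$\mathbb E_{\mu_z}f(R,z')\le v-c_1\|z-z'\|_1\qquad\forall z' .$$

Let $z$ range over a grid of spacing $h$ in the box, with $J=\Theta(h^{-k})$ points. Any $z'$ is at distance less than $h/2$ from at most one grid point. If $\|w\|_\infty\le1/2$, it follows that
$$\rho\Big(\sum_zw_z\mu_z\Big)\le v-c_1h/4 .$$

Each $\mu_z$ has mass at least $\gamma$ at 1, so we can write $\mu_z=\gamma\delta_1+(1-\gamma)\nu_z$. Theorem 5.1 applies with $\beta=\gamma$, $\nu_0=\delta_1$, $t=J/2$ and $h=32\varepsilon/c_1$. This gives the lower bound and the regeneration time.

The gap above is $8\varepsilon$, where only $4\varepsilon$ is needed. Since $\rho$ is Lipschitz in the Wasserstein distance $W_1$, we may replace $\nu_0$ and each $\nu_z$ by a sufficiently close law with a positive density. ∎

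### C.2 Proof of Theorem 6.2

**Upper bound.** Let $\theta$ contain a transition matrix $P$ under which every policy is unichain. For each deterministic $\pi$, let it also contain numbers $y_\pi,\alpha_\pi,c_\pi\in[0,1]$. Use $S^2A$ equations to state that $P$ is the true transition matrix. With $\omega_\pi$ the stationary distribution computed from $P$, add
$$\sum_s\omega_\pi(s)\,\mathbb E\big[\mathbf 1\{R<y_\pi\}+\alpha_\pi\mathbf 1\{R=y_\pi\}-\tau\mid s,\pi(s)\big]=0,$$
$$\sum_s\omega_\pi(s)\,\mathbb E\big[y_\pi-(y_\pi-R)^+/\tau-c_\pi\mid s,\pi(s)\big]=0 .$$
These equations are solvable, and they force $c_\pi=\mathrm{CVaR}_\tau(\mu_\pi)$. By (2), CVaR is convex in the law. By (F2), a policy with the largest $c_\pi$ is therefore optimal.

**Lower bound.** We construct an MDP in which all deterministic policies are optimal, each with its own interval of quantiles. Label the actions $0,\dots,A-1$.

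**Lemma C.1.** *There are convex piecewise linear functions $\phi_{s,a}$ on $[0,3A^S]$, and a bijection $i$ from deterministic policies to $\{0,\dots,A^S-1\}$, with the following properties.*

*(i) $\Phi_\pi=\sum_s\phi_{s,\pi(s)}$ is nonnegative, with zero set $I_\pi=[3i(\pi)+1,\,3i(\pi)+2]$.*

*(ii) Each $\phi_{1,a}$ has a kink at every endpoint of every $I_\pi$.*

*Proof.* For $S=1$, let $\phi_{1,a}$ interpolate $(y-3a-1)(y-3a-2)$ linearly between the integers.

Given the functions for $S$ states, put $U=3A^S$. Let $\chi:[0,AU]\to[0,U]$ send $y$ to its distance from $2U\mathbb Z$. Define
$$k(y)=C_2\sum_{j=1}^{A-1}(y-jU)^+,$$
where $C_2$ exceeds twice the absolute value of every slope of the existing functions. Let $k_a$ be the affine function that agrees with $k$ on $[aU,(a+1)U]$. Set
$$\phi'_{s,a}=\phi_{s,a}\circ\chi+k\quad(s\le S),\qquad\phi'_{S+1,a}=-S\,k_a .$$
These functions are convex, because $k$ compensates for the changes of slope at the folds. If the new state takes action $a$, then
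$$\Phi'_{(\pi,a)}=\Phi_\pi\circ\chi+S(k-k_a).$$
Both terms are nonnegative. They vanish together exactly on the copy of $I_\pi$ in $[aU,(a+1)U]$. Since $U$ is a multiple of 3, these copies are exactly the intervals required. The kinks in (ii) are preserved. ∎

Rescale the domain in Lemma C.1 to $[1/3,2/3]$. On this interval, write
$$\phi_{s,a}(y)=\alpha y+\alpha'(y-\tfrac13)+\sum_em_e(y-e)^+,$$
where $e$ ranges over the kinks and $m_e>0$. For small $\eta>0$, define the reward law at $(s,a)$ as follows. It has mass $\tau/2+\eta\alpha$ at 0, mass $\tau/2+\eta\alpha'$ at $1/3$, and mass $\eta m_e$ at each $e$. The remaining positive mass is at 1. Let the next state be uniform and independent of the reward. This MDP is regular.

For deterministic $\pi$ and $y\in[1/3,2/3]$,
$$g_\pi(y)\doteq\mathbb E_{\mu_\pi}\Big[y-\tfrac1\tau(y-R)^+\Big]=\frac16-\frac{\eta\,\Phi_\pi(y)}{\tau S}.$$
By concavity, $g_\pi$ has global maximum $1/6$, attained exactly on $I_\pi$. For a policy that is not deterministic, the corresponding function is a proper mixture of several $g_\pi$. The intervals $I_\pi$ are disjoint, so such a policy is strictly suboptimal.

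Let $\theta$ solve this MDP in a 0-valid system of size $d$. Then $\sigma=\pi_\theta$ is deterministic. Let $E$ be the set of the $2A^S$ endpoints, and put $E'=(\{0\}\cup E)\setminus\{\max E\}$. For small $\xi\in\mathbb R^{E'}$, move the signed mass $\xi_e$ from 1 to each $e\in E'$ in every reward law at state 1. Lemma C.1(ii) ensures that the resulting laws are valid. Every $g_\pi$ decreases by
$$D_\xi(y)=\frac1{\tau S}\sum_{e\in E'}\xi_e(y-e)^+ .$$
The map $\xi\mapsto(D_\xi(y))_{y\in E}$ is triangular with a positive diagonal, so it is invertible.

Suppose that $d+2<2A^S$. Then some $\xi\ne0$ leaves $H_\theta$ unchanged and makes $D_\xi$ vanish at both endpoints of $I_\sigma$. By invertibility, and after a change of sign if needed, $D_\xi(y^*)<0$ at some $y^*\in E$. Scale $\xi$ to be sufficiently small.

The function $D_\xi$ is affine on $I_\sigma$, so it vanishes there. The slopes of $g_\sigma$ immediately outside $I_\sigma$ keep their strict signs. Thus $\sigma$ still has CVaR $1/6$, while the policy whose interval has $y^*$ as an endpoint has CVaR greater than $1/6$. Yet $\theta$ solves the perturbed MDP. This contradicts validity, so $d\ge2A^S-2$. ∎

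### C.3 Proof of Theorem 6.3

Both objectives have the form
$$\rho(\mu)=\langle u,\mu\rangle+\|\bar\chi(\mu)\|^2,\qquad\bar\chi(\mu)=\int\chi\,d\mu,$$
where $\chi$ is a bounded map into a Hilbert space. In (i), take $u(r)=r-\lambda r^2$ and $\chi(r)=\sqrt\lambda\,r$. In (ii), take $u=0$ and $\chi(r)=\mathbf 1_{[0,r)}\in L_2[0,1]$, so that $\bar\chi(\mu)$ is the survival function of $\mu$.

For $z$ in the range of $\bar\chi$, put $f(r,z)=u(r)+2\langle z,\chi(r)\rangle-\|z\|^2$. Then
$$\mathbb E_\mu f(R,z)=\rho(\mu)-\|z-\bar\chi(\mu)\|^2 .$$

**Upper bounds.** By (7), any $\sqrt\varepsilon$-net of the range of $\bar\chi$ suffices. In (i), there is such a net with $O(\varepsilon^{-1/2})$ points. In (ii), we use the fact that the monotone functions from $[0,1]$ to $[0,1]$ have $L_2$ covering number at most $\exp(C/r)$ at radius $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**Lower bounds.** Suppose that $\nu_1,\dots,\nu_J$ have values within $\varepsilon$ of each other, and that the points $\bar\chi(\nu_y)$ are pairwise at least $h$ apart. For $\mu=\sum_yw_y\nu_y$ with $\|w\|_\infty\le1/2$,
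$$\rho(\mu)=\sum_yw_y\rho(\nu_y)-\sum_yw_y\|\bar\chi(\nu_y)-\bar\chi(\mu)\|^2\le\min_y\rho(\nu_y)+\varepsilon-\frac{h^2}8 .$$
For $h=C\sqrt\varepsilon$, Theorem 5.1 therefore applies with $\beta=\varepsilon$ and $t=J/2$. It remains to construct such laws.

For (i), let $\nu_z$ be uniform on the two points
$$z\pm\sqrt{1/16+(z-1/2)/\lambda},$$
where $z\in[1/2,1/2+\Delta]$ and $\Delta$ is a small constant. All these laws have the same value. A grid in $z$ gives $J=\Theta(\varepsilon^{-1/2})$.

For (ii), divide $[0,1)$ into $q=\lfloor c/\sqrt\varepsilon\rfloor$ equal cells. For $x\in\{0,1\}^q$, take the survival function that equals $1-(2i-x_i)/(2q)$ on cell $i$. The Gilbert–Varshamov bound gives $2^{\Omega(q)}$ strings at pairwise Hamming distance at least $q/4$. Their survival functions are pairwise at least $1/(4q)$ apart. Since $\rho\in[0,1]$, at least an $\varepsilon/2$ fraction of them have values within $\varepsilon$ of each other. This gives $J=\exp(\Theta(\varepsilon^{-1/2}))$ and completes the proof. ∎
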